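# Rigidity and automatic continuity in variational inequalities with operator solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the variational inequalities of Domokos and Kolumbán the unknown is an operator from $X$ to $Y$, and a pseudomonotone mapping sends operators to $X$. We ask which such mappings exist on a norm open convex set of operators between Banach spaces. For real spaces with $\dim Y\ge2$, and cones with pointed closures and open graph, a hemicontinuous $C$-pseudomonotone mapping has locally constant direction away from its zeros. A mapping that is monotone for a closed pointed cone is constant if $\dim Y\geq 2$ over the scalar field. The remaining vector case for monotone mappings is $Y=\mathbb C$, ordered by a sector of half-angle $\theta\in(0,\pi/2)$. There every monotone mapping is locally Hölder continuous, with the sharp exponent $(1-\sin\theta)/(1+\sin\theta)$. An everywhere defined one is governed by a seminorm of type $2/(1+\sin\theta)$ and cotype $2/(1-\sin\theta)$. This identifies the $L^r$ spaces and the Banach function lattices that carry coercive examples.

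**Key words:** variational inequalities, pseudomonotonicity, quasiconformal mappings, type and cotype

## 1. Introduction

We first recall the problem introduced by Domokos and Kolumbán [4]. Let $X,Y$ be Banach spaces, let $(X,Y)^*$ be the space of bounded linear operators from $X$ to $Y$, and write $\langle f,x\rangle=f(x)$. Take a nonempty convex set $K\subset(X,Y)^*$ and a mapping $T:K\to X$. For $f\in K$ let $C(f)\subset Y$ be a nonempty convex cone with $0\notin C(f)$. The problem is

$$\begin{cases}\text{Find } f_0\in K\text{ such that}\\ \langle f-f_0,Tf_0\rangle\notin C(f_0)\quad\text{for all } f\in K.\end{cases}\tag{OVI}$$

DEFINITION 1.1. [4] We call $T$ *$C$-pseudomonotone* if, for $f,g\in K$,
$$\langle g-f,Tf\rangle\notin C(f)\ \Longrightarrow\ \langle g-f,Tg\rangle\notin C(f).$$
We call it *hemicontinuous* if $\langle g-f,T(f+t(g-f))\rangle\to\langle g-f,Tf\rangle$ as $t\downarrow0$, for all $f,g\in K$.

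The basic existence result, in slightly less than its full generality, reads as follows.

THEOREM 1.1. [4, Theorem 2.1] *Give $K$ the topology of pointwise convergence. Assume that $T$ is $C$-pseudomonotone and hemicontinuous, and that the graph of $C$ is open in $K\times Y$. Assume also that there are a compact set $B\subset K$ and $g_0\in B$ with $\langle g_0-f,Tf\rangle\in C(f)$ for all $f\in K\setminus B$. Then (OVI) has a solution.*

Existence theorems of this kind were later obtained for set-valued mappings [9] and for equilibrium problems [7].

REMARK 1.1. The applications in [4] are of two kinds. In the first, $Y=\mathbb R$. In the second, $X=(Z,W)^*$, $Y=W$, and $K$ consists of evaluations at points of $Z$; these lie in a proper subspace when $\dim W\ge2$. Neither kind lets the unknown range over an open set of vector-valued operators, such as a ball of $2\times2$ matrices.

Our question is which monotone and pseudomonotone mappings exist on such sets. To our knowledge it has not been considered. From now on, topological terms refer to the norm unless we say otherwise.

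Section 2 treats real spaces with $\dim Y\geq2$, and cones with pointed closures and open graph. We prove that a hemicontinuous $C$-pseudomonotone mapping on an open convex set has locally constant direction away from its zeros (Theorem 2.1). Hence, if $K$ has interior points, either $T$ has a zero or (OVI) has the same solutions as a problem with constant $T$ (Corollary 2.1). The nearest earlier result we know is the description, by Bianchi, Hadjisavvas and Schaible [2], of the mappings on $\mathbb R^n$ for which both $T$ and $-T$ are pseudomonotone in the scalar sense.

Section 3 treats monotonicity with respect to a closed pointed cone, over either scalar field and with no continuity assumption. On an open convex set, nonconstant mappings exist only for $Y=\mathbb R$ and, with complex scalars, for $Y=\mathbb C$ (Theorem 3.1). In the latter case we call them sectorial. We prove that they are locally Hölder continuous on open subsets of any complex Banach space, and we find the best exponent (Theorem 3.3).

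Conditions on the complex number $\langle f-g,Tf-Tg\rangle$ go back to Zarantonello [16]. The closest regularity theorem is due to Kovalev [8], who proved Hölder continuity and quasisymmetry of nonconstant $\delta$-monotone mappings in Hilbert spaces of dimension at least two. His hypothesis bounds the real part of this number below by $\delta\|f-g\|\,\|Tf-Tg\|$. Ours bounds it below only by $\delta|\langle f-g,Tf-Tg\rangle|$, involves no norm, and allows nonconstant mappings that are not injective. The two conditions agree in complex dimension one, and we use Kovalev's theorem in that case.

In Section 4 we attach to each everywhere defined sectorial mapping a seminorm with optimal type and cotype (Theorem 4.1). It follows that, among Banach function lattices, exactly the superreflexive ones carry coercive sectorial mappings (Corollary 4.2).

## 2. Rigidity of C-pseudomonotone mappings

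In this section the scalars are real. We write $y\otimes\xi$ for the operator $x\mapsto\xi(x)y$.

DEFINITION 2.1. We say that $C$ is *nonscalar* if its graph is open in $K\times Y$ and one of the following holds:

(a) $\dim Y\ge2$, and each $\overline{C(f)}$ is pointed, that is, contains no line through $0$;

(b) $C$ is constant and is not an open half-space.

In the two lemmas below, $K$ is open and convex, $C$ is nonscalar, and $T$ is $C$-pseudomonotone and hemicontinuous. Put $P(u)=-C(u)$. By contraposition, pseudomonotonicity says that
$$\langle h,T(u-h)\rangle\in P(u)\ \Longrightarrow\ \langle h,Tu\rangle\in P(u)\qquad(u,\ u-h\in K).\tag{2.1}$$
We often use the following fact: if two nonzero vectors are not positive multiples of each other, some continuous functional is positive on the first and negative on the second.

LEMMA 2.1. *Let $g\in K$, $\xi\in X^*$ and $\xi(Tg)>0$. There is $c>0$ such that*
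$$\xi(Tu)>-c\,\|\langle u-g,Tu\rangle\|$$
*for all $u$ near $g$. In particular, $\{u:Tu\ne0\}$ is open.*

*Proof.* Take $e\in P(g)$. By hemicontinuity we can fix $t>0$ such that $f=g-t\,e\otimes\xi$ belongs to $K$ and $\xi(Tf)>0$. Then $\langle g-f,Tf\rangle\in P(g)$. The graph of $P$ is open, so there is $r>0$ such that, for $u$ near $g$, the cone $P(u)$ contains both $\langle u-f,Tf\rangle$ and the closed ball of radius $r$ about $e$.

For such $u$ put $w=\langle u-g,Tu\rangle$ and $s=-t\xi(Tu)$. By (2.1), $w-se\in P(u)$. Suppose that $s\ge\|w\|/r$. If $s=0$, then $w=0$ and $0\in P(u)$. If $s>0$, then $se-w=s(e-w/s)\in P(u)$, and addition again gives $0\in P(u)$. Both cases are impossible, so $c=1/(tr)$ works. ∎

Call a finite dimensional subspace $Y_1\subset Y$ *admissible at $g$* if, for all $u$ near $g$, the cone $P(u)\cap Y_1$ is nonempty and is not an open half-space of $Y_1$. Admissibility passes to nearby points and to larger finite dimensional subspaces.

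Admissible subspaces exist. In case (a), take any plane through $0$ that meets $P(g)$. In case (b), choose $y^*\in Y^*$ that is positive on $P$, and take the span of a point of $P$ and a point of $\{y^*>0\}\setminus P$.

LEMMA 2.2. *Let $Y_1$ be admissible at $g$, let $\Xi\subset X^*$ be a finite dimensional subspace, and let $\pi:X\to\Xi^*$ be the canonical map. Put*
$$V=Y_1\otimes\Xi,\qquad N=\{u\in K\cap(g+V):\pi Tu\ne0\},\qquad \tau(u)=\frac{\pi Tu}{\|\pi Tu\|}\quad(u\in N).$$
*Then $N$ is open in $g+V$. If $g\in N$, then $\tau$ is constant near $g$.*

*Proof.* *Step 1: $N$ is open and $\tau$ is continuous.* There is $M$ with $\|\langle h,x\rangle\|\le M\|h\|\,\|\pi x\|$ for $h\in V$ and $x\in X$. Let $v\in N$ and let $\xi\in\Xi$ satisfy $\xi(Tv)>0$. Lemma 2.1 gives
$$\xi(Tu)>-cM\|u-v\|\,\|\pi Tu\|$$
for $u\in g+V$ near $v$. Hence $\pi Tu\neq0$ for these $u$. Moreover, every cluster value $\sigma$ of $\tau(u)$ as $u\to v$ satisfies $\sigma(\xi)\ge0$ whenever $\tau(v)(\xi)>0$. Since $\sigma$ is a unit vector, $\sigma=\tau(v)$.

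*Step 2: $\tau$ is constant along certain rank one rays.* Let $u\in N$ and $e\in P(u)\cap Y_1$. Let $y\in Y_1$ lie in $\overline{P(u)}\setminus P(u)$, and let $\xi\in\Xi$ satisfy $\xi(Tu)>0$. We claim that
$$\tau(u-t\,y\otimes\xi)=\tau(u)\quad\text{for all small }t>0.\tag{2.2}$$
By Step 1, for small $t$ the point $f=u-t\,y\otimes\xi$ lies in $N$ and $\xi(Tf)>0$. If $\tau(f)\ne\tau(u)$, choose $\eta\in\Xi$ with $\eta(Tf)>0>\eta(Tu)$, and put
$$h=t\,y\otimes\xi+s\,e\otimes\eta .$$
For small $s>0$ both $\xi$ and $\eta$ are positive at $T(u-h)$, again by Step 1. Therefore
$$\langle h,T(u-h)\rangle\in\overline{P(u)}+P(u)\subset P(u).$$
By (2.1), $t\xi(Tu)y+s\eta(Tu)e\in P(u)$. Adding $-s\eta(Tu)e\in P(u)$ gives $y\in P(u)$, a contradiction.

*Step 3: $\tau$ is constant near $g$.* We use a nearest point argument, as in Bony's invariance theorem [3].

First, if $Q\not\ni0$ is a nonempty open convex cone in $Y_1$ and is not a half-space, then each $e\in Q$ is a sum of two boundary points of $Q$. Indeed, let $y^*$ be positive on $Q$ and choose $z\notin\overline Q$ with $y^*(z)>0$. Then also $-z\notin\overline Q$, so the line $e+\mathbb Rz$ meets $Q$ in a bounded interval. The point $e$ is a convex combination of its endpoints, and the boundary of $Q$ is invariant under positive multiples.

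Choose a basis $(e_i)$ of $Y_1$ in $P(g)$ and a basis $(\xi_j)$ of $\Xi$ with $\xi_j(Tg)>0$. Give $V$ an inner product $(\cdot,\cdot)$ with norm $|\cdot|$, and let $W_r$ be the closed ball of radius $r$ about $g$ in $g+V$. Fix $r$ so small that $W_{4r}\subset N$ and that, for $u\in W_{4r}$, we have $e_i\in P(u)$, $\xi_j(Tu)>0$, and $P(u)\cap Y_1$ is not a half-space.

Let $h=e_i\otimes\xi_j$, and let $[v,v-th]\subset W_r$ with $t>0$. Put
$$F=\{u\in W_{4r}:\tau(u)=\tau(v)\},\qquad \delta(s)=\operatorname{dist}(v-sh,F)^2\quad(0\le s\le t).$$
The set $F$ is compact. Given $s<t$, let $u\in F$ be nearest to $v-sh$ and put $n=v-sh-u$. Then $|n|\le2r$, so $u\in W_{3r}$.

Write $e_i=y_1+y_2$ with $y_1,y_2$ on the boundary of $P(u)\cap Y_1$ in $Y_1$. By (2.2), $u-\varepsilon\,y_k\otimes\xi_j\in F$ for small $\varepsilon>0$. The choice of $u$ gives $(n,y_k\otimes\xi_j)\ge0$ for $k=1,2$. Hence $(n,h)\ge0$, and
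$$\delta(s+\varepsilon)\le|n-\varepsilon h|^2\le\delta(s)+\varepsilon^2|h|^2 .$$
Thus the continuous function $\delta$ has nonpositive upper right derivative. Since $\delta(0)=0$, it vanishes. So $\tau$ is constant on every segment of $W_r$ parallel to one of the $e_i\otimes\xi_j$. These vectors form a basis of $V$, and the lemma follows. ∎

THEOREM 2.1. *Let $X,Y$ be real Banach spaces, let $K\subset(X,Y)^*$ be open and convex, and let $C$ be nonscalar. If $T:K\to X$ is $C$-pseudomonotone and hemicontinuous, then $\{f:Tf\ne0\}$ is open, and $Tf/\|Tf\|$ is locally constant on it.*

*Proof.* Openness is in Lemma 2.1. After replacing $K$ by a ball, we may assume that $T$ has no zeros.

Suppose first that $f,g\in K$ and that $g-f$ has finite rank. Let $v\in[f,g]$. Choose $Y_1$ admissible at $v$ and a finite dimensional $\Xi_0\subset X^*$ such that $g-f\in Y_1\otimes\Xi_0$ and $\Xi_0$ does not annihilate $Tv$. By Lemma 2.2, $v$ lies in a relatively open interval $I\subset[f,g]$ such that, for $u\in I$, $Y_1$ is admissible at $u$ and $\Xi_0$ does not annihilate $Tu$.

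For every finite dimensional $\Xi\supset\Xi_0$, the same lemma shows that the corresponding map $\tau$ is locally constant on $I$, and hence constant. So no functional takes opposite signs at $Tu$ and $Tv$ for $u\in I$, and $Tu$ is a positive multiple of $Tv$. Since $[f,g]$ is connected, $Tg$ is a positive multiple of $Tf$.

Now let the open ball $B(f,R)$ lie in $K$, and let $g$ be any operator with $\|g-f\|<R/2$. By Auerbach's lemma there is a projection $\Pi$ of $X$ onto $\operatorname{span}\{Tf,Tg\}$ with $\|\Pi\|\le2$. Take $e\in P(g)$ and any $\xi\in X^*$ with $\xi(Tf)>0$. For small $\varepsilon>0$ the operator
$$f'=f+(g-f)\Pi-\varepsilon\,e\otimes\xi$$
lies in $K$. It differs from $f$ by an operator of finite rank, so $Tf'=\lambda Tf$ with $\lambda>0$.

On the range of $\Pi$ we have $g-f'=\varepsilon\,e\otimes\xi$. Hence $\langle g-f',Tf'\rangle\in P(g)$, and (2.1) gives $\varepsilon\xi(Tg)e\in P(g)$. This forces $\xi(Tg)>0$. As $\xi$ was arbitrary, $Tg$ is a positive multiple of $Tf$. ∎

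Conversely, $Tf=\lambda(f)x_0$ is $C$-pseudomonotone for every positive function $\lambda$. The consequence for (OVI) is the following alternative.

COROLLARY 2.1. *Let $X,Y$ be real Banach spaces, let $K$ be convex with nonempty interior, and let $C$ be nonscalar. Let $T:K\to X$ be $C$-pseudomonotone and hemicontinuous. Then either $T$ vanishes at an interior point, which solves (OVI), or there is $x_0\ne0$ such that the solution set of (OVI) is*
$$\{f\in K:\ \langle g-f,x_0\rangle\notin C(f)\text{ for all }g\in K\}.$$

*Proof.* Suppose that $T$ has no interior zero. By Theorem 2.1 its values on $\operatorname{int}K$ are positive multiples of one vector $x_0$. Each $C(f)$ is open, so in both problems it suffices to test with $g\in\operatorname{int}K$.

If $f$ solves (OVI), pseudomonotonicity gives $\langle g-f,x_0\rangle\notin C(f)$ for these $g$. Conversely, this relation gives $\langle g-f,T(f+t(g-f))\rangle\notin C(f)$ for $0<t\le1$, and we let $t\downarrow0$. ∎

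EXAMPLE 2.1. The direction can differ between components of $\{Tf\neq0\}$. Let $K$ consist of the real $2\times2$ matrices whose rows have Euclidean norm less than $1$, and let $C=-(0,\infty)^2$. Put
$$Tf=(\lambda_1(f),\lambda_2(f)),\qquad\lambda_j(f)=\big(\min\{f_{1j},f_{2j}\}-\tfrac34\big)^+ .$$
At most one $\lambda_j(f)$ is positive. If the premise of (2.1) holds, then for some $j$ we have $\lambda_j(u-h)>0$ and the $j$th column of $h$ is positive. Hence $\lambda_j(u)>0$, and (2.1) follows.

REMARK 2.1. Half-spaces must be excluded. If $C=\{y^*<0\}$ and $S:X^*\to X$ is monotone, then $f\mapsto S(y^*\circ f)$ is $C$-pseudomonotone. Nor is there any rigidity for the B-pseudomonotone mappings of [4, Section 4]. In finite dimensions, when the graph of $C$ is open, that class contains all continuous mappings.

## 3. Kovalev's theorem and cone-monotone mappings

The scalars may now be real or complex, and operators are linear over the scalar field.

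DEFINITION 3.1. Let $P\subset Y$ be a closed, convex, pointed cone. We call $T:K\to X$ *$P$-monotone* if $\langle f-g,Tf-Tg\rangle\in P$ for all $f,g\in K$.

If $P$ has interior points, such a mapping is $C$-pseudomonotone for $C=-\operatorname{int}P$.

THEOREM 3.1. *If $K$ is open and convex and $\dim Y\ge2$ over the scalar field, then every $P$-monotone mapping $T:K\to X$ is constant.*

*Proof.* The functionals $y^*$ with $\operatorname{Re}y^*\ge0$ on $P$ separate the points of $Y$, because $P$ is closed and pointed. Choose two independent ones, $y_1^*$ and $y_2^*$, and vectors $y_1,y_2$ with $y_i^*(y_j)=\delta_{ij}$.

Fix $f\in K$ and $\xi\in X^*$. On a small open square about $0\in\mathbb R^2$ put
$$\psi(s,t)=\operatorname{Re}\xi\big(T(f+(sy_1+ty_2)\otimes\xi)\big).$$
Applying $y_1^*$ and $y_2^*$ to the monotonicity relation gives
$$(s-s')\big(\psi(s,t)-\psi(s',t')\big)\ge0,\qquad(t-t')\big(\psi(s,t)-\psi(s',t')\big)\ge0 .$$
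So $\psi(s,t)=\psi(s',t')$ whenever $s>s'$ and $t<t'$. Any two points of the square stand in this relation to a common third point. Hence $\psi$ is constant.

Suppose that $g\in K$ and $y_i^*\circ g=y_i^*\circ f$ for some $i$. Comparing $g$ with $f+s\,y_i\otimes\xi$ now gives $s\operatorname{Re}\xi(Tf-Tg)\ge0$ for small $s$ of both signs. As $\xi$ is arbitrary, $Tg=Tf$.

Finally, for any $g$ near $f$, the operator $v=f+y_2\otimes\big(y_2^*\circ(g-f)\big)$ lies in $K$. It satisfies $y_1^*\circ v=y_1^*\circ f$ and $y_2^*\circ v=y_2^*\circ g$. Thus $Tf=Tv=Tg$, and $T$ is locally constant. ∎

Besides the classical case $Y=\mathbb R$, this leaves complex scalars with $Y=\mathbb C$. After multiplying $T$ by a unimodular number, we may assume that $P$ lies in a sector
$$\Sigma_\theta=\{z\in\mathbb C:\operatorname{Re}z\ge|z|\cos\theta\},\qquad0<\theta<\pi/2 .$$
For the rest of the paper we put
$$\alpha=\frac{1-\sin\theta}{1+\sin\theta},\qquad p=1+\alpha=\frac2{1+\sin\theta},\qquad q=1+\frac1\alpha=\frac2{1-\sin\theta}.$$
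The symbol $\lesssim$ denotes inequality up to a factor depending only on $\theta$.

We work on an arbitrary complex Banach space $E$, with the bilinear pairing $\langle f,x\rangle$ of $f\in E$ and $x\in E^*$. Problem (OVI) corresponds to $E=X^*$, with $T$ taking values in $X\subset E^*$.

DEFINITION 3.2. A mapping $T:U\subset E\to E^*$ is *$\theta$-sectorial* if $\langle f-g,Tf-Tg\rangle\in\Sigma_\theta$ for all $f,g\in U$.

We need the planar case of Kovalev's theorem, in which no continuity is assumed.

THEOREM 3.2. (Kovalev [8]; see also [5, Section 1]) *Let $\Omega$ be an open disc or $\mathbb C$. Let $F:\Omega\to\mathbb C$ satisfy $(z-w)\overline{(F(z)-F(w))}\in\Sigma_\theta$ for all $z,w\in\Omega$. Then $F$ is constant or is a $(1/\alpha)$-quasiconformal homeomorphism onto its image.*

Two standard distortion estimates apply to such $F$. If $\Omega$ is the unit disc and $|F-F(0)|\le1$, the quasiconformal Schwarz lemma [10, Chapter II, §3] gives
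$$|F(z)-F(0)|\le4|z|^\alpha .\tag{3.1}$$
If $\Omega=\mathbb C$, then by [5, Theorem 2.1]
$$\min\{|z|^\alpha,|z|^{1/\alpha}\}\,|F(1)-F(0)|\lesssim|F(z)-F(0)|\lesssim\max\{|z|^\alpha,|z|^{1/\alpha}\}\,|F(1)-F(0)|.\tag{3.2}$$

If $T$ is $\theta$-sectorial, Theorem 3.2 applies to $F(z)=\overline{\langle h,T(f+zh)\rangle}$, because
$$(z-w)\overline{(F(z)-F(w))}=\langle(z-w)h,\,T(f+zh)-T(f+wh)\rangle.\tag{3.3}$$
This controls only one component of $T$ on each complex line. The next proof passes from these components to the norm without losing anything in the exponent.

THEOREM 3.3. *Let $U$ be an open subset of a complex Banach space $E$. Every $\theta$-sectorial mapping $T:U\to E^*$ is locally Hölder continuous with exponent $\alpha$. More precisely, if $\|T\|\le M$ on an open ball $B(f,R)\subset U$, then*
$$\|Tg-Tf\|\lesssim M\Big(\frac{\|g-f\|}R\Big)^{\alpha}\qquad\text{for }g\in B(f,R).\tag{3.4}$$

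*Proof.* The mapping $T$ is monotone for the real pairing $\operatorname{Re}\langle\cdot,\cdot\rangle$. A monotone operator on a Banach space is locally bounded at interior points of its domain [14]. So it suffices to prove (3.4).

Replacing $T$ by $(T(f+R\,\cdot)-Tf)/2M$, we may assume that $f=0$, $R=1$, $T0=0$ and $\|T\|\le1$ on $B(0,1)$. Put $\omega(r)=\sup_{\|g\|<r}\|Tg\|$. By (3.1), applied with $h=u/\|u\|$,
$$|\langle u,Tu\rangle|\le4\|u\|^{1+\alpha}\qquad(\|u\|<1).$$
Since $\alpha<1$, we can choose $N>1$, depending only on $\theta$, with $2N^\alpha\le N-1$.

Let $0<r\le1/N$, $\|g\|<r$ and $\|v\|\le(N-1)r$, and put $u=g+v$. By monotonicity,
$$\operatorname{Re}\langle v,Tg\rangle\le\operatorname{Re}\langle v,Tu\rangle=\operatorname{Re}\langle u,Tu\rangle-\operatorname{Re}\langle g,Tu\rangle\le4(Nr)^{1+\alpha}+r\,\omega(Nr).$$
Taking suprema over $v$ and $g$, we get
$$(N-1)\,\omega(r)\le4N^{1+\alpha}r^\alpha+\omega(Nr).$$
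The numbers $a_j=N^{j\alpha}\omega(N^{-j})$ therefore satisfy $a_0\le1$ and $a_{j+1}\le2N+a_j/2$. Hence $a_j\le4N$ for all $j$, and $\omega(r)\le4N^{1+\alpha}r^\alpha$ for $0<r\le1$. ∎

Letting $R\to\infty$ in (3.4) gives a Liouville theorem: a $\theta$-sectorial mapping on $E$ with $\sup_{\|f\|<R}\|Tf\|=o(R^\alpha)$ is constant.

EXAMPLE 3.1. Let $p\le r\le q$, that is, $|1-2/r|\le\sin\theta$, and let $F(z)=z|z|^{r-2}$ with $F(0)=0$. Away from $0$ we have $F_z=\frac r2|z|^{r-2}>0$ and $|F_{\bar z}|=|1-2/r|\,F_z$. So the disc with centre $F_z$ and radius $|F_{\bar z}|$ lies in $\Sigma_\theta$. Integrating along segments that miss $0$, and using continuity, we see that $F$ satisfies the hypothesis of Theorem 3.2.

It follows that the Nemytskii operator $Tf=\bar f|f|^{r-2}$ is $\theta$-sectorial from $L^r$ to its dual. This is the angle known from the theory of symmetric Markov semigroups [12]. The case $r=p$ shows that $\alpha$ is the best exponent, both in Theorem 3.3 and in the Liouville theorem, already for $E=\mathbb C$.

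## 4. Everywhere defined sectorial mappings

The real part of a sectorial sesquilinear form with vertex $0$ defines a Hilbertian seminorm [6, Chapter VI]. We now construct a nonlinear counterpart. For a $\theta$-sectorial mapping $T:E\to E^*$ put
$$d(f,g)=\operatorname{Re}\langle f-g,Tf-Tg\rangle,\qquad\varphi(t)=\min\{t^p,t^q\},\qquad\Phi(t)=\max\{t^p,t^q\}.$$
Real part and modulus are comparable on $\Sigma_\theta$. So (3.2) and (3.3) give
$$\varphi(|z|)\,d(f,f+h)\lesssim d(f,f+zh)\lesssim\Phi(|z|)\,d(f,f+h)\qquad(f,h\in E,\ z\in\mathbb C).\tag{4.1}$$

DEFINITION 4.1. We call $T:E\to E^*$ *coercive* if $\operatorname{Re}\langle f,Tf\rangle/\|f\|\to\infty$ as $\|f\|\to\infty$.

By (4.1), and since $p>1$, a sectorial mapping is coercive if and only if $\inf_{\|f\|=1}d(0,f)>0$.

LEMMA 4.1. *Let $T:E\to E^*$ be $\theta$-sectorial, and put $\rho(f)=d(0,f)$. Then:*

(i) *$d(f,g)\lesssim d(f,u)+d(u,g)$ for all $f,g,u\in E$;*

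(ii) *$\rho\big(\sum\lambda_if_i\big)\lesssim\sum\lambda_i\rho(f_i)$ for all finite convex combinations.*

*Proof.* We may assume that $T0=0$ and, in (i), that $u=0$. Then
$$d(f,g)=\rho(f)+\rho(g)-\operatorname{Re}\langle f,Tg\rangle-\operatorname{Re}\langle g,Tf\rangle .\tag{4.2}$$
When we add the four nonnegative numbers $d(\pm f,\pm g)$, the mixed terms cancel. Thus
$$d(f,g)\le2\big(\rho(f)+\rho(-f)+\rho(g)+\rho(-g)\big),$$
and (4.1) with $z=-1$ gives (i).

For (ii) put $b=\sum\lambda_if_i$, $x=\sum\lambda_iTf_i$ and $\sigma=\sum\lambda_i\rho(f_i)$. By (4.2) and (i),
$$2\sigma-2\operatorname{Re}\langle b,x\rangle=\sum_{i,j}\lambda_i\lambda_j\,d(f_i,f_j)\lesssim\sigma .$$
Also by (4.2),
$$0\le\sum_i\lambda_i\,d(f_i,b/2)=\sigma-\rho(b/2)-\tfrac12\operatorname{Re}\langle b,x\rangle .$$
Together these give $\rho(b/2)\lesssim\sigma$, and (4.1) with $z=2$ completes the proof. ∎

THEOREM 4.1. *Let $E$ be a complex Banach space and let $T:E\to E^*$ be $\theta$-sectorial. Then $T$ is bounded and $\alpha$-Hölder continuous on bounded sets. There is a continuous seminorm $[\,\cdot\,]$ on $E$ such that, with $\gamma=q^2/p$,*
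$$(1+[f])^{-\gamma}\varphi([h])\lesssim d(f,f+h)\lesssim(1+[f])^{\gamma}\,\Phi([h])\qquad(f,h\in E).\tag{4.3}$$
*This seminorm has type $p$ and cotype $q$: for $h_1,\dots,h_n\in E$ and independent uniform signs $\varepsilon_j$,*
$$\Big(\sum[h_j]^q\Big)^{1/q}\lesssim\Big(\mathbb E\Big[\sum\varepsilon_jh_j\Big]^2\Big)^{1/2}\lesssim\Big(\sum[h_j]^p\Big)^{1/p}.\tag{4.4}$$

*Proof.* Assume that $T0=0$. Let $[\,\cdot\,]$ be the Minkowski functional of
$$D=\operatorname{conv}\{zf:\ |z|\le1,\ \rho(f)\le1\}.$$
This set is absolutely convex, and it is a neighbourhood of $0$ by Theorem 3.3. So $[\,\cdot\,]$ is a continuous seminorm.

By (4.1) and Lemma 4.1(ii), $\rho\lesssim1$ on $D$. Thus $[f]<1$ implies $\rho(f)\lesssim1$, while $[f]>1$ implies $\rho(f)>1$. Rescaling by (4.1), we obtain
$$\varphi([f])\lesssim\rho(f)\lesssim\Phi([f]).\tag{4.5}$$
This includes the case $[f]=0$: then $\rho(tf)$ stays bounded as $t\to\infty$, so $\rho(f)=0$.

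Choose $r>0$ such that $T$ is bounded on $B(0,r)$. For $v$ in this ball, (4.2) gives
$$\operatorname{Re}\langle v,Tf\rangle\le\rho(f)+\rho(v)+\|f\|\,\|Tv\| .$$
By (4.5), $T$ is therefore bounded on bounded sets. Hölder continuity on bounded sets follows from (3.4).

Next we prove (4.3). If $[k]\le1$, then Lemma 4.1(i) and (4.5) give
$$d(f,f+k)\lesssim\rho(f)+\rho(f+k)\lesssim(1+[f])^q .$$
Apply this to $k=h/t$ with $t>[h]$, use (4.1), and let $t\downarrow[h]$. Since $q\le\gamma$, the upper bound follows.

For the lower bound we may assume that $[h]>0$. Put $s=L(1+[f])^{q/p}$ with $L\ge2$, and $k=sh/[h]$. Then $[f+k]\ge s/2\ge1$, so
$$s^p\lesssim\rho(f+k)\lesssim\rho(f)+d(f,f+k)\lesssim L^{-p}s^p+d(f,f+k),$$
with constants independent of $L$. Fix $L$ large, depending only on $\theta$. Then $d(f,f+k)\gtrsim s^p\ge1$. By (4.1),
$$d(f,f+h)\gtrsim\varphi([h]/s)\ge s^{-q}\varphi([h]),$$
which is the lower bound in (4.3).

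To prove (4.4), put $S=\sum\varepsilon_jh_j$. Since $[h_j]\le\mathbb E[S]$, we may normalize so that $\mathbb E[S]^2=1$, and then $[h_j]\le1$. Let $S_j=S-2\varepsilon_jh_j$. Reversing the sign $\varepsilon_j$ interchanges $S$ and $S_j$, so
$$\mathbb E\,d(S,S_j)=4\,\mathbb E\operatorname{Re}\langle\varepsilon_jh_j,TS\rangle .$$
Summing over $j$ gives
$$\sum_j\mathbb E\,d(S,S_j)=4\,\mathbb E\,\rho(S).\tag{4.6}$$

By Kahane's inequality [11, Theorem 1.e.13], each moment of $[S]$ is bounded in terms of its order. By the Paley–Zygmund inequality, the probability that $[S]\ge1/2$ is then at least an absolute positive constant. So (4.5) gives $1\lesssim\mathbb E\rho(S)\lesssim1$.

We also have $\mathbb E(1+[S])^\gamma\lesssim1$ and, by Jensen's inequality, $\mathbb E(1+[S])^{-\gamma}\ge2^{-\gamma}$. Hence (4.3) gives
$$[h_j]^q\lesssim\mathbb E\,d(S,S_j)\lesssim[h_j]^p .$$
Inserting this in (4.6) yields $\sum[h_j]^q\lesssim1\lesssim\sum[h_j]^p$, which is (4.4). ∎

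In the complex case, continuity and coercivity can therefore be replaced by a condition on one sphere.

COROLLARY 4.1. *Let $T:E\to E^*$ be $\theta$-sectorial, with $\inf_{\|f\|=1}d(0,f)>0$. Then $E$ has type $p$ and cotype $q$. If moreover $E=X^*$ and $T(E)\subset X$, then:*

(i) *(OVI), with $Y=\mathbb C$ and $C(f)=-\Sigma_\theta\setminus\{0\}$, has a solution on every nonempty weak\* closed convex set $K\subset X^*$;*

(ii) *$T$ is a bijection of $X^*$ onto $X$, and both $T$ and $T^{-1}$ are $\alpha$-Hölder continuous on bounded sets.*

*Proof.* By (4.5), $[\,\cdot\,]$ is an equivalent norm. So (4.4) gives the first assertion.

Fix $g_0\in K$. By (4.3) there is $c>0$ such that, for large $\|f\|$,
$$\operatorname{Re}\langle f-g_0,Tf\rangle\ge c\|f-g_0\|^p-\|Tg_0\|\,\|f-g_0\|>0 .$$
The mapping $T$ is continuous, and it is monotone for the real pairing. Apply Theorem 1.1 to the underlying real spaces, with $Y=\mathbb R$, the cone $(-\infty,0)$, and $B$ the intersection of $K$ with a large closed ball. We obtain $f_0\in K$ with $\operatorname{Re}\langle f-f_0,Tf_0\rangle\ge0$ for all $f\in K$. This proves (i).

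The same argument for $K=X^*$ and $T-x$, where $x\in X$, gives $Tf_0=x$. So $T$ is onto. Finally, $d(f,g)\le\|f-g\|\,\|Tf-Tg\|$. With (4.3), this shows that preimages of bounded sets are bounded, and that on each bounded set $\|Tf-Tg\|\ge c'\|f-g\|^{q-1}$ for some $c'>0$. Since $q-1=1/\alpha$, (ii) follows. ∎

COROLLARY 4.2. (i) *An infinite dimensional complex space $L^r$, $1\le r\le\infty$, carries a coercive $\theta$-sectorial mapping into its dual if and only if $|1-2/r|\le\sin\theta$.*

(ii) *A complex Banach function lattice on a $\sigma$-finite measure space carries such a mapping for some $\theta\in(0,\pi/2)$ if and only if it is superreflexive.*

*Proof.* (i) If an infinite dimensional $L^r$ has type $p$ and cotype $q$, then $p\le r\le q$. So Corollary 4.1 gives necessity, and Example 3.1 gives sufficiency.

(ii) A Banach lattice has type greater than $1$ if and only if it is superreflexive [11, Section 1.f]. So necessity again follows from Corollary 4.1.

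Conversely, by a theorem of Pisier [13], a superreflexive complex function lattice is, after an equivalent renorming, a complex interpolation space $E=[E_0,H]_\eta$ with $H$ a Hilbert space and $0<\eta<1$. Choose $Jf\in E^*$ with $\langle f,Jf\rangle=\|f\|^2=\|Jf\|^2$. The mapping $J$ is coercive. To see that it is sectorial, we apply Stein's interpolation argument for semigroups [15] on a two point space.

On pairs put $\Delta(f,g)=\frac12(f-g,g-f)$ and $G_z=I-(1-e^{-z})\Delta$. For $z\ge0$, $G_z$ is a convex combination of the identity and the exchange of coordinates, so it is a contraction of $\ell_2^2(E_0)$. For $\operatorname{Re}z\ge0$ it is a contraction of $\ell_2^2(H)$, where $\Delta$ is an orthogonal projection.

Fix $t>0$ and interpolate the bounded analytic family $G_{z(w)}$, where $z(w)=te^{\pm i\pi w/2}$ and $0\le\operatorname{Re}w\le1$. We have $[\ell_2^2(E_0),\ell_2^2(H)]_\eta=\ell_2^2(E)$ isometrically [1, Theorem 5.1.2]. So $G_z$ is a contraction of $\ell_2^2(E)$ for $z=te^{\pm i\pi\eta/2}$. Testing $G_z(f,g)$ against $(Jf,Jg)$ gives
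$$\operatorname{Re}\big((1-e^{-z})\langle f-g,Jf-Jg\rangle\big)\ge0 .$$
Divide by $t$ and let $t\downarrow0$. The two choices of sign show that $J$ is $\theta$-sectorial with $\theta=(1-\eta)\pi/2$. ∎

REMARK 4.1. Part (i) shows that the exponents in (4.4) cannot be improved. It also shows that the complex version of the pair $L^\infty(\Omega)$, $L^1(\Omega)$, which motivated [4], admits no coercive sectorial mapping. Nonconstant sectorial mappings from $L^\infty(\Omega)$ to $L^1(\Omega)$ do exist when $\Omega$ is bounded: the operators of Example 3.1 are such, and their seminorms are equivalent to the $L^r$ norm. Outside the class of lattices, we do not know whether either implication of Corollary 4.2(ii) holds in general.
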